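# Universally Consistent Online Learning under Stationarity of Growing Order: The Critical Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke (2022) showed that stationarity of the inputs suffices for strongly universally consistent online learning with arbitrary responses. We determine how much of this assumption is needed. Suppose that, from time $n$ onward, only the joint laws of at most $k(n)$ inputs are shift invariant. If $k(n)\ge(\ln\ln\ln n)^{2+\varepsilon}$, Hanneke's rule remains consistent. If $k(n)=O((\ln\ln\ln n)^{2-\varepsilon})$, there is an input process on which every learning rule fails, even for noiseless binary responses. In particular, no fixed order of stationarity suffices. The pointwise ergodic theorem for binary sequences has the same critical exponent.

**Keywords:** universal consistency, online learning, stationary processes, ergodic theorem, bounded indistinguishability

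## 1. Introduction

An online learner is shown an input $X_t$, predicts its response, and then receives the response $Y_t$. It is *strongly universally consistent* if, for each measurable function of the input, its long-run average loss is almost surely no worse than that function's.

This requires an assumption on the data. A traditional one is that the pairs $(X_t,Y_t)$ are stationary and ergodic (e.g., Györfi, Lugosi and Morvai, 1999). Hanneke (2022) removed ergodicity and every condition on the responses. We ask how far the remaining assumption, stationarity of the inputs, can be weakened.

Stationarity is an infinite list of constraints: for every $k$, the joint laws of $k$ inputs are invariant under time shifts. One might expect a few of them to suffice. The analogous statement for independence is true, since pairwise independent, identically distributed inputs obey the strong law of large numbers (Etemadi, 1981).

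We show that no finite part of the list suffices. For every $k$, there is a process with the $k$-dimensional marginals of a stationary mixing process on which every classifier, for some noiseless target, has upper average error at least $1/2$ almost surely.

We then let the order grow with time and locate the transition, at $(\ln\ln\ln n)^{2+o(1)}$. Above it Hanneke's rule works without modification. Below it no rule works, even one that knows the law of the inputs.

## 2. Formal Setup and Main Result

Let $\mathcal X$ be a separable metrizable space with its Borel sets, and let $(\mathcal Y,\ell)$ be a bounded separable metric space. A learning rule predicts $\hat Y_t=f_t(X_{1:t-1},Y_{1:t-1},X_t)$, possibly using randomness independent of the data. For measurable $f:\mathcal X\to\mathcal Y$, put
$$\hat{\mathcal L}(f)=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).$$
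The rule is strongly universally consistent for a family of processes if $\hat{\mathcal L}(f)\le0$ almost surely, for each process in the family and each $f$.

Theorem 1 of Hanneke (2022) gives such a rule for all processes $(\mathbb X,\mathbb Y)$ whose inputs $\mathbb X=(X_t)_{t\ge1}$ satisfy the following condition.

**Condition 1** (Hanneke, 2021). Whenever measurable sets $A_j$ decrease to $\emptyset$,
$$\mathbb E\Big[\limsup_{n}\frac1n\sum_{t\le n}\mathbf 1_{A_j}(X_t)\Big]\to0 .$$

Let $k:\mathbb N\to\mathbb N$ be nondecreasing. We study this assumption.

**Condition 2** (stationarity of order $k$). Whenever $t_1<\dots<t_j$ and $j\le k(t_1)$, the law of $(X_{t_1+s},\dots,X_{t_j+s})$ is the same for all $s\ge0$.

For constant $k$, this is the usual strict stationarity of order $k$. Write $\Lambda(n)=\ln\ln\ln n$.

**Theorem 1.**

**(a)** *Suppose $k(n)=O(\Lambda(n)^\gamma)$ for some $\gamma<2$. Let $\mathcal X$ be infinite and let $y_0\ne y_1$ belong to $\mathcal Y$. There is a process $\mathbb X$, stationary of order $k$, such that every learning rule has a measurable target $f^\star:\mathcal X\to\{y_0,y_1\}$ for which the responses $Y_t=f^\star(X_t)$ give*
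$$\hat{\mathcal L}(f^\star)\ge\ell(y_0,y_1)/2\quad\text{almost surely.}$$
*All the marginals appearing in Condition 2 agree with those of one stationary mixing process.*

**(b)** *Suppose $k(n)\ge\Lambda(n)^\gamma$ for some $\gamma>2$ and all large $n$. If $\mathbb X$ is stationary of order $k$, then $\frac1n\sum_{t\le n}\mathbf 1_A(X_t)$ converges almost surely for each measurable $A$, and Condition 1 holds. Hence Hanneke's rule is strongly universally consistent for all processes with such inputs.*

**Corollary 2.** *If $k$ is as in (b), the averages of every binary process that is stationary of order $k$ converge almost surely. If $k$ is as in (a), and in particular if $k$ is constant, some such process has almost surely divergent averages.*

**Relation to prior results.** Blanchard (2022) characterized the inputs that admit universal learning with noiseless responses. They are those that visit only sublinearly many cells of each countable measurable partition. Blanchard and Jaillet (2023) showed that, for arbitrary responses, the exact condition is either that one or Condition 1, depending on $(\mathcal Y,\ell)$. Both conditions concern whole trajectories. Theorem 1 determines when finite-dimensional invariance implies them, and finds the same critical exponent for both.

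The closest results in probability concern wide-sense stationarity. There the strong law can fail (Blanc-Lapierre and Tortrat, 1968; Gaposhkin, 1973), and Gaposhkin (1977) gave a spectral criterion for it. Those results constrain only second moments. Bradley and Pruss (2009) constructed $k$-wise independent counterexamples to the central limit theorem. We know of no published counterexample to the ergodic theorem for arbitrary fixed order, nor of a published threshold for growing order.

Several ideas below have familiar sources. The duality between matching marginals and low-degree polynomials is the one used for bounded indistinguishability (Bogdanov et al., 2016). Our nested intervals resemble Menshov's divergent orthogonal series, and our final chaining step is that of Rademacher and Menshov. Lemma 8 contains one-sided analogues of the inequality of Chang, Wilson and Wolff (1985) and of Tanaka's local time estimate. Lemma 9 rests on the identity of Chen (1957) for iterated integrals.

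## 3. Proof of the Theorem

Regard the average of the first $n$ terms of a binary sequence as a path indexed by $\log n$. For a stationary sequence this path resembles a martingale, so it rarely travels far while accumulating little quadratic variation. Both parts of the theorem depend on how strongly a polynomial of degree $k$ can single out such a quiet movement. The answer is a factor $\exp(k^{1/2+o(1)})$. Locating the movement before time $n$ costs a power of $\ln\ln n$, and balancing the two gives the threshold.

Throughout, $c,C>0$ denote constants that may change between occurrences. We begin with standard facts about polynomials.

**Lemma 3.**

1. *Let $p$ have degree at most $d$. On an interval of length $g$, $\max|p'|\le(2d^2/g)\max|p|$. If $|p|\le1$ on $[-1,1]$, then $|p^{(j)}(0)|\le d^j$. If $|p|\le1$ on $[0,A]$, then $|p(x)|\le(4x/A)^d$ for $x\ge A$.*
2. *For $0<u<v\le2$ and $b\ge1$, there is an even polynomial of degree $O(b/(v-u))$ that maps $[-2,2]$ into $[0,1]$, is at least $1-e^{-b}$ for $|x|\le u$, and is at most $e^{-b}$ for $v\le|x|\le2$.*
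3. *For $0<g\le A$ and $b\ge1$, there is a polynomial of degree $O(b\sqrt{A/g})$ that maps $[0,A]$ into $[0,1]$, is at least $1-e^{-b}$ on $[0,g/2]$, and is at most $e^{-b}$ on $[g,A]$. We call it a $(g,A,b)$-cutoff.*

Part 1 consists of the inequalities of A. Markov, V. Markov and Chebyshev; see Borwein and Erdélyi (1995). Part 2 is the usual approximation of a rectangle function (Gilyén et al., 2019), squared. Part 3 follows by substituting $2\sqrt{x/A}$ in part 2.

### 3.1 The lower bound

Until the proof of Theorem 1(a), $k\ge2$ is an integer. For a polynomial $P$ of degree at most $k$ in $N$ variables, define
$$\|P\|=\sup\mathbb E|P(Z_1,\dots,Z_N)|,$$
where the supremum is over stationary $[-1,1]$-valued processes $Z$.

Let $(U_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. For $\theta\in(0,1)$, define the random step function
$$\sigma_\theta(t)=\mathbf 1[U_1,\dots,U_t\le\theta].$$
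To form a *$\theta$-chain*, attach i.i.d. marks to the times $s\in\mathbb Z$ with $U_s>\theta$, and output at time $t$ the mark of the latest such $s\le t$. Different chains have independent marks.

**Lemma 4.** *Let $(U_t,V_t)_{t\in\mathbb Z}$ be stationary, and let $z_t=F(\sigma_{\theta_1}(t),\dots,\sigma_{\theta_R}(t),V_t)$ with $F$ measurable and $|F|\le1$. Then $\mathbb E|P(z)|\le(2(k+1)^2)^R\|P\|$.*

**Proof.** Let $W=\operatorname{sign}P(z)$. Replace each $\sigma_{\theta_r}$ by a $\theta_r$-chain with Bernoulli($p_r$) marks, started from the value $1$ at time $0$. Call the resulting sequence $z^p$, and put $h(p)=\mathbb E[WP(z^p)]$. Then $h(0)=\mathbb E|P(z)|$.

Given $(U,V)$, a monomial of $P$ involves at most $k$ marks of each chain. So $h$ has degree at most $k$ in each $p_r$. The stationary chains all equal $1$ at time $0$ with conditional probability $p_1\cdots p_R$. Hence $|p_1\cdots p_R\,h(p)|\le\|P\|$ on $[0,1]^R$. The derivative $\partial_1\cdots\partial_R$ of this product at $0$ is $h(0)$. Apply Lemma 3 once in each variable. ∎

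The next lemma allows any number of steps.

**Lemma 5.** *If $g=\sum_\theta c_\theta\sigma_\theta$ is a finite sum with $\sum|c_\theta|\le1/2$, then $|\mathbb EP(g)|\le K_k\|P\|$, where $K_k=\exp(C\sqrt k\ln k)$.*

**Proof.** Put $R=\lceil\sqrt k\rceil$ and $K_0=(2(k+1)^2)^R$. Greedily select at most $R$ thresholds so that, in each resulting subinterval of $[0,1]$, the unselected thresholds have $\sum|c_\theta|\le1/(2R)$. Let $e_r(t)$ indicate that $\max(U_1,\dots,U_t)$ lies in subinterval $r$, and let $r(\theta)$ be the subinterval containing $\theta$. Then
$$g=x+y,\qquad y=\sum_{\theta\text{ unselected}}c_\theta\,e_{r(\theta)}\sigma_\theta ,$$
where $|x|\le1/2$, and $x$ and the $e_r$ are functions of the selected steps.

Fix unselected thresholds $\theta_1,\dots,\theta_j$, with repetition allowed. Let $r_l=r(\theta_l)$, and let $\alpha_r$ count the indices $l$ with $r_l=r$. Let $Z^l$ be a $\theta_l$-chain with fair $\pm1$ marks, so that $\mathbb E[Z^l_0Z^l_t\mid U]=\sigma_{\theta_l}(t)$. The sequence $w=\sum_l e_{r_l}Z^l/\alpha_{r_l}$ satisfies $|w|\le1$. Writing $P^{(j)}(x)$ for the $j$-linear derivative, we have
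$$P^{(j)}(x)[e_{r_1}\sigma_{\theta_1},\dots,e_{r_j}\sigma_{\theta_j}]
=\frac{\prod_r\alpha_r^{\alpha_r}}{j!}\,\mathbb E\big[Z_0^1\cdots Z_0^j\,P^{(j)}(x)[w,\dots,w]\bigm|U\big].$$
Indeed, when the right side is expanded, every term that omits some $Z^l$ has mean zero.

By Lemma 4, the polynomial $s\mapsto\mathbb E[Z_0^1\cdots Z_0^jP(x+sw)]$ is bounded by $K_0\|P\|$ for $|s|\le1/2$. Its $j$th derivative at zero is therefore at most $(2k)^jK_0\|P\|$ in absolute value.

There are at most $2^{j+R}$ vectors $\alpha$, and each arises from $j!/\prod_r\alpha_r!$ tuples $(r_l)$. Also $\prod_r\alpha_r^{\alpha_r}/\alpha_r!\le e^j$. Summing over the thresholds gives
$$\big|\mathbb EP^{(j)}(x)[y,\dots,y]\big|\le2^RK_0(2ek/R)^j\|P\|.$$
Taylor's formula now yields $|\mathbb EP(g)|\le2^RK_0e^{2ek/R}\|P\|$. ∎

Say that $\xi\in\{0,1\}^N$ has an *$\varepsilon$-burst* if, for some $n\in[1/\varepsilon,\varepsilon N]$, we have $\xi_t=1$ whenever $\varepsilon n\le t\le n$.

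**Lemma 6.** *For $0<\varepsilon\le1/4$, there are $N\ge k$ with $\Lambda(N)\le C(\sqrt k\ln k+\ln(1/\varepsilon))$ and laws $\mu,\nu$ on $\{0,1\}^N$ with the same $k$-dimensional marginals, such that:*

- *$\mu$ is the restriction of a stationary law, and $\mu(\xi_1=1)\le\varepsilon$;*
- *an $\varepsilon$-burst has $\nu$-probability at least $1-4\varepsilon$.*

**Proof.** Let $m\ge k$, and abbreviate $\sigma_{1-m^{-a-1}}$ to $s_a$. Start with $[a_0,b_0]=[0,m^m]$. For $j=1,\dots,m$, choose $[a_j,b_j]$ uniformly among the $m$ equal subintervals of $[a_{j-1},b_{j-1}]$. Put
$$g_j=\frac1{8m}\sum_{l=1}^j(s_{b_l}-s_{a_l}).$$

Condition on the intervals up to index $j-1$. For any $a,b$, Lemma 5 bounds
$$h_{a,b}(u)=\mathbb E_UP\big(g_{j-1}+u(s_b-s_a)\big)$$
by $K_k\|P\|$ for $|u|\le1/8$. By Lemma 3, its Taylor terms of order at least two sum to at most $(k/m)^2K_k\|P\|$ in absolute value at $u=1/(8m)$.

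The derivatives $h'_{a,b}(0)$ over the $m$ subintervals telescope to $h'_{a_{j-1},b_{j-1}}(0)$. So the linear term has average at most $kK_k\|P\|/m^2$ in absolute value. Summing over $j$,
$$|\mathbb EP(g_m)-P(0)|\le2k^2K_k\|P\|/m.\tag{1}$$

Let $\phi(z)=T_{13}(8z\sin(\pi/26))^2$, where $T_{13}$ is the Chebyshev polynomial. It maps $[-1,1]$ into $[0,1]$, with $\phi(0)=0$ and $\phi(1/8)=1$. Let $\nu_0$ be the law of conditionally independent bits with means $\phi(g_m(t))$. Choose
$$m=\lceil2(26k)^2K_{26k}\varepsilon^{-3}\rceil,\qquad N=m^{m^m+2}.$$
This gives the stated bound on $\Lambda(N)$.

For multilinear $P$ of degree at most $k$, apply (1) to $P(\phi(z_1),\dots,\phi(z_N))$. By Jensen's inequality,
$$\Big|\int P\,d(\nu_0-\delta_0)\Big|\le\varepsilon\sup_{\mu_0\in\mathcal S}\int|P|\,d\mu_0 ,$$
where $\mathcal S$ is the compact convex set of restrictions of stationary binary laws.

The supremum is the support function of the compact convex set of signed measures $\lambda$ with $|\lambda|\le\mu_0$ for some $\mu_0\in\mathcal S$. By separation, for some such $\lambda$ and $\mu_0$, the measures $\nu_0-\delta_0$ and $\varepsilon\lambda$ agree on all these polynomials. Hence
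$$\mu=\frac{\delta_0+\varepsilon\mu_0}{1+\varepsilon},\qquad\nu=\frac{\nu_0+\varepsilon(\mu_0-\lambda)}{1+\varepsilon}$$
are probability measures with the same $k$-dimensional marginals.

Finally, put $a=a_m$, so that $b_m=a+1$, and let $n=\lceil\varepsilon m^{a+2}\rceil$. The step $s_a$ drops at a geometric time with mean $m^{a+1}$. With probability at least $1-3\varepsilon$, it drops by time $\varepsilon n$ while $s_{a+1}$ drops after time $n$. Then $g_m=1/8$ on $[\varepsilon n,n]$, which produces a burst. ∎

**Proof of Theorem 1(a).** Let $\varepsilon_i=2^{-i-1}$. Apply Lemma 6 with parameters $k_i,\varepsilon_i$ to obtain $N_i,\mu_i,\nu_i$. Since $\gamma<2$, taking $k_i$ large ensures that $k(N_i)\le k_i$ and $N_i\ge2N_{i-1}$.

Cut $\mathbb Z$ by a stationary renewal process whose segment lengths are $N_i-1$ and $N_i$ with equal probability. Fill the segments with independent $\mu_i$-words, truncated as needed. The resulting process $\xi^{*i}$ is a function of a stationary, irreducible, aperiodic finite Markov chain, so it is mixing.

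Let $[1,S_i]$ be the positive part of the segment containing $1$. Given the cuts, its content has the law of the first $S_i$ coordinates of $\mu_i$. Replace that content by the first $S_i$ coordinates of an independent $\nu_i$-word, and call the result $\xi^i$.

The processes $\xi^i$ and $\xi^{*i}$ have the same law at all times $t_1<\dots<t_j$ with $j\le k(t_1)$. Indeed, either $t_1>N_i$ and nothing was changed, or $j\le k_i$.

Perform these constructions independently for $i\ge1$. Let $V_{i,t}$ be independent and uniform on $\{1,\dots,N_i^3\}$. For each $t$, almost surely only finitely many $\xi^i_t$ equal $1$. Put $X_t=0$ if none does, and otherwise $X_t=(i,V_{i,t})$ for the largest such $i$. Identify this countable alphabet with a subset of $\mathcal X$. The same recipe applied to the $\xi^{*i}$ gives a stationary mixing process with the required marginals.

We have $\mathbb P(S_i<\varepsilon_iN_i)\le2\varepsilon_i$. By Borel–Cantelli, almost surely for all large $i$, the process $\xi^i$ has an $\varepsilon_i$-burst and $V_{i,1},\dots,V_{i,N_i}$ are distinct. Every input during such a burst is new. So the times of new inputs have upper density one.

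Choose $f^\star$ independently and uniformly from $\{y_0,y_1\}$ at each letter, and let it equal $y_0$ elsewhere. At a new input, the triangle inequality makes the learner's conditional expected loss at least $\ell(y_0,y_1)/2$. The strong law for bounded martingale differences gives the claimed bound for this random target. Fubini's theorem supplies a fixed target. ∎

### 3.2 One-sided dyadic averages

Averages over dyadic blocks containing the origin form a martingale, but they involve negative times. We need martingale-like estimates for the blocks to their right.

Fix a sequence in $[0,1]^{\mathbb Z}$. For a dyadic block $B$, we use the following notation:

- $\langle B\rangle$ is the average over $B$;
- $\hat B$ is the parent of $B$;
- $B^{+s}$ is the translate of $B$ by $s|B|$, and $B^{-1}$ is its left neighbor;
- $\Delta(B)$ is half the difference between the averages over its two halves.

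Define
$$a(B)=\langle B^{+1}\rangle,\qquad D(B)^2=(a(B)-a(\hat B))^2+(a(B)-a(B^{+1}))^2+\Delta(B^{+1})^2 .$$
Thus $D(B)\le2$. It depends on five blocks: $B^{+1}$, its halves, $B^{+2}$, and the parent $\hat B^{+1}$ of $B^{+2}$.

For any finitely supported function $u$ on blocks,
$$\sum_B|B|\,(u(B)-u(B^{+1}))^2\le C\mathcal E(u),\qquad\text{where }\ \mathcal E(u)=\sum_B|B|\,(u(B)-u(\hat B))^2.\tag{2}$$
To see this, call the two absolute differences $e(B)$ and $v(B)$. Then
$$e(B)\le v(B)+v(B^{+1})+e(\hat B)\,\mathbf 1[B\text{ is a right half}].$$
In the weighted $\ell^2$ norm this gives $\|e\|\le2\|v\|+2^{-1/2}\|e\|$, and (2) follows.

A *descent* $B_0\supset B_1\supset\dots\supset B_n$ starts from a fixed block and repeatedly chooses a uniformly random half, until $|B_n|=2$. Write
$$x_t=a(B_t),\qquad D_t=D(B_t),\qquad Q(s,t)=\sum_{s<j\le t}D_j^2,\qquad Q=Q(0,n).$$
Note that $|x_t-x_{t-1}|\le D_t$. For a fixed center $z$, the variation spent near $z$ at scale $w$ is
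$$V_w(t)=\sum_{j\le t}\mathbf 1[|x_{j-1}-z|\le w]\,\min(D_j^2/w^2,1).$$

A *stage* with parameter $h$, started at time $s$, ends at the first $t>s$ for which $Q(s,t)>h^2/16$, or $|x_t-x_s|>h$, or $t=n$. It is *costly* if the first condition holds. It is *cheap* if the second holds and the first does not.

**Lemma 7.** *Consider a stage with parameter $h$ started at a block $I$.*

1. *It is cheap with probability at most $7/8$.*
2. *If $|a(I)-z|\le w\le h$, the expected increase of $V_w$ during the stage is at most $Ch/w$.*

**Proof.** Call $B\subsetneq I$ *open* if the stage would pass through it without ending, and *final* if the stage would end there. The final blocks partition $I$.

*Part 1.* Let $\pi|I|$ be the total length of the final blocks that are not cheap. Let $I_0,I_1$ be the left and right halves of $I$. Since $|a(I_0)-a(I)|\le D(I_0)$, the block $I_0$ cannot be a cheap final block. So either $\pi\ge1/2$, or $I_0$ is open and $|\langle I_1\rangle-a(I)|\le h/4$.

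In the latter case, descend from $I_1$ until the first block $B$ for which $B$ or $B^{-1}$ is not open. Each of these two blocks is open or final, because its parent is open or equals $I$. The averages along this descent form a martingale, and $|\Delta(J^{+1})|\le D(J)$. Therefore
$$\mathbb E(\langle B\rangle-\langle I_1\rangle)^2\le\frac2{|I|}\sum_{J\text{ open}}|J|\,D(J)^2\le h^2/8 .$$

Suppose neither $B$ nor $B^{-1}$ is a non-cheap final block. If $B^{-1}$ is cheap, then $|\langle B\rangle-a(I)|>h$. Otherwise $B^{-1}$ is open, $B$ is cheap, and $|\langle B\rangle-a(B)|\le D(B^{-1})\le h/4$. In both cases $|\langle B\rangle-\langle I_1\rangle|>h/2$, an event of probability at most $1/2$.

So the stopping blocks $B$ for which $B$ or $B^{-1}$ is a non-cheap final block have total length at least $|I|/4$. That length is at most $2\pi|I|$, whence $\pi\ge1/8$.

*Part 2.* Consider the blocks of length $|B|/2$, $|B|$ or $2|B|$ within distance $10|B|$ of a block $B$. Call $B$ *mixed* if some of these are open and some are not. A mixed block lies within $C|B|$ of an endpoint of some block $E$, either final or equal to $I$, with $|B|\le2|E|$. Summing a geometric series for each $E$ shows that the mixed blocks have total length at most $C|I|$.

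Let $\mathcal G=\{B^{+1}:B\text{ open}\}$, and let $\mathcal G^\circ$ consist of its members with both halves in $\mathcal G$. With $f(y)=\sqrt{1+y^2}$, put
$$F(B)=f\Big(\frac{\langle B\rangle-z}w\Big),\qquad u(B)=f'\Big(\frac{\langle B\rangle-z}w\Big)\mathbf 1[B\in\mathcal G].$$
On $\mathcal G$ we have $0\le F\le3h/w$. Since $0\le f''\le1$,
$$f(y')-f(y)-f'(y)(y'-y)\ge\tfrac12(f'(y')-f'(y))^2 .$$
Apply this to the halves of each block of $\mathcal G^\circ$. The linear terms cancel and the others telescope:
$$\frac12\sum_{\hat B\in\mathcal G^\circ}|B|\,(u(B)-u(\hat B))^2\le\sum_{B\in\mathcal G\setminus\mathcal G^\circ}|B|\,F(B).$$
The blocks on the right are mixed. So is $\hat B$ in every other nonzero term of $\mathcal E(u)$. Hence $\mathcal E(u)\le C(h/w)|I|$.

If $B$ is open and not mixed, the five blocks defining $D(B)$ lie in $\mathcal G$. Moreover, $|f'(y')-f'(y)|\ge c\min(|y'-y|,1)$ when $|y|\le1$. So the contribution of $B$ to $V_w$ is at most $C$ times the sum of the squared differences of $u$ among these five blocks. By (2), these contributions have total expectation at most $Ch/w$. Mixed blocks and the final block add at most $C$ in expectation. ∎

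**Lemma 8.** *The following bounds hold uniformly over sequences and starting blocks.*

1. *$\mathbb EQ^m\le(Cm)^m$ for all $m\ge1$. In particular, $Q$ has an exponential tail.*
2. *For deterministic $t_0<t_1<\cdots$, we have $\big\|\sum_j(x_{t_{j+1}}-x_{t_j})^2\big\|_4\le C$.*
3. *If the descent is divided into consecutive stages with parameter $h\le1$, their number exceeds $u$ with probability at most $2e^{-ch^2u}$.*
4. *For $0<\delta\le1$ and an integer $M\ge1$,*
$$\mathbb P\Big(\exists s<t:\ |x_t-x_s|>\delta,\ Q(s,t)\le\frac{\delta^2}{6400M}\Big)\le C(M/\delta)^2e^{-M/128}.$$
5. *For $W\ge2w$ and $g\ge1$,*
$$\mathbb P\big(\exists t:\ V_w(t)\ge CgW/w,\ V_W(t)\le g\big)\le e^{-g}.$$

**Proof.** *Parts 1 and 2.* Fix a block $I$. Let $u(B)=\langle B\rangle$ on subblocks of $I$ or of $I^{+1}$, and $u=0$ elsewhere. Orthogonality of martingale differences gives $\mathcal E(u)\le4|I|$. By (2),
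$$\sum_{B\subsetneq I}|B|\big(D(B)^2+(a(B)-\langle B\rangle)^2\big)\le C|I|.$$

The energy inequality (Garsia, 1973) says that a sum of nonnegative adapted terms has $m$th moment at most $m!\,C^m$ if the conditional expectation of the present and future terms is always at most $C$. It therefore applies to $Q$ and to $\sum_t(x_t-\langle B_t\rangle)^2$. It also applies to the squared increments of the bounded martingale $\langle B_{t_j}\rangle$. Both parts follow.

*Part 3.* At most $1+16Q/h^2$ stages are not cheap. By Lemma 7, the expected number of stages is at most $C/h^2$. The same holds from the start of any stage, so iterating Markov's inequality gives the tail bound.

*Part 4.* Take $h=\delta/(5M)$, so that the bound on $Q(s,t)$ reads $Mh^2/256$. If the steps in $(s,t]$ meet $v$ stages, then
$$|x_t-x_s|\le2hv+\sqrt{vQ(s,t)}.$$
This forces $v\ge M+2$. So the interval contains $M$ consecutive complete stages, none of them the last, and at most $M/16$ of them are not cheap. From any given stage, this has conditional probability at most $e^{-M/128}$ by Lemma 7 and the Azuma–Hoeffding inequality. Sum over the stages, whose expected number is at most $C/h^2$.

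*Part 5.* Start a stage with parameter $W/2$ whenever none is running and $|x_t-z|\le w$. Then $V_w$ increases only during stages. By Lemma 7, its expected increase through the first non-cheap stage is $O(W/w)$. A costly stage increases $V_W$ by at least $1/64$.

Thus, for a suitable $C_1$, the following has probability at least $1/2$ from any starting block: either $V_w$ never increases by more than $C_1W/w$, or $V_W$ increases by $1/64$ before it does. Restart after each increase of more than $C_1W/w$; the overshoot is at most one. By Azuma–Hoeffding, the probability of completing $\lceil257g\rceil$ such rounds while $V_W\le g$ is at most $e^{-g}$. ∎

### 3.3 A polynomial that detects quiet crossings

We divide a crossing into about $2^i$ pieces and test each piece with degree about $2^i$. A polynomial cannot use the hitting times that separate the pieces. We replace them by an iterated sum, using the following deterministic lemma.

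**Lemma 9.** *Let $f_1,\dots,f_m$ be $C^1$ functions on an interval $J$, with $\int_J|f_r|\le1$. Let $M\ge m$ bound all $|f_r|$ and $|f_r'|$. Suppose $x_s,\dots,x_t\in J$ have squared increments summing to at most $\zeta\le1/(4M^4)$. Then*
$$\sum_{s\le t_1<\dots<t_m<t}\ \prod_{r=1}^m f_r(x_{t_r})(x_{t_r+1}-x_{t_r})$$
*is within $16M^5\zeta$ of the oriented iterated integral of $f_1,\dots,f_m$ from $x_s$ to $x_t$. That integral has absolute value at most one.*

**Proof.** Let $E(y)$ be the matrix of size $m+1$ with superdiagonal $f_1(y),\dots,f_m(y)$ and zeros elsewhere. Solve $\partial_yG(x,y)=G(x,y)E(y)$ with $G(x,x)=\mathrm{Id}$. The entries of $G$ are iterated integrals, bounded by one. Hence $\|G\|\le2M$, and also $G(x,y)G(y,z)=G(x,z)$.

The sum in the statement is the upper right entry of $\prod_j\big(\mathrm{Id}+E(x_j)(x_{j+1}-x_j)\big)$. By Taylor's formula, each factor is $G(x_j,x_{j+1})+Z_j$, with $\|Z_j\|\le2M^3(x_{j+1}-x_j)^2$. Expand the product and merge adjacent factors $G$. The terms other than $G(x_s,x_t)$ have total norm at most $2M(e^{4M^4\zeta}-1)$. ∎

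**Proposition 10.** *Fix $\gamma>2$ and an interval $[\alpha,\alpha+\eta]\subseteq[0,1]$ with $\eta>0$. For all large $i$, there are polynomials $\Phi(s,t)$ in $(x_j,D_j^2)_{s\le j\le t}$, of degree $o(2^{\gamma i})$, with the following properties. All bounds are uniform over sequences and lengths of descent.*

1. *If $x_s\le\alpha$, $x_t\ge\alpha+\eta$ and $Q(s,t)\le e^{-i^2}$, then $\Phi(s,t)\ge1/2$.*
2. *$\big\|\max_{s<t}|\Phi(s,t)|\big\|_4\le\exp(-i2^i)$.*

**Proof.** Fix an integer $K$ with $2+6/K<\gamma$. Constants may depend on $K$ and $\eta$. Put
$$\rho=2^{i/K},\qquad\lambda=i^2,\qquad w_q=\rho^{q-K}\quad(0\le q\le K).$$
Thus $w_0=2^{-i}$ and $w_K=1$. Let $R=\lfloor\eta/(2w_0)\rfloor-1$, and let $z_r=\alpha+(2r+1)w_0$ for $0\le r\le R$.

*Step 1: construction.* By Lemma 3, there are polynomials $p_r$ of degree $O(\rho/w_0)$ such that, on $[0,1]$,

- $p_r\ge0$, $\int_0^1p_r=1$, and $p_r,|p_r'|\le2^{O(i)}$;
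- $p_r(x),|p_r'(x)|\le e^{-\rho}$ when $|x-z_r|\ge w_0/8$.

To obtain them, normalize a rectangle approximation with $b=2\rho$, and bound its derivative by A. Markov's inequality. Put $\beta_r(x)=1$ if $|x-z_r|\le w_0/4$, and $\beta_r(x)=e^{-\rho}$ otherwise.

Fix $1\le r\le R$ and take $z=z_{r-1}$ as the center. We next build polynomial versions of the $V_{w_q}$. Let $\kappa_q$ come from part 2 of Lemma 3 with $u=w_q$, $v=2w_q$ and $e^{-b}=w_q^2/4$. For an odd $m\in[3/w_q,5/w_q]$, let
$$\omega_q(D)=1-\Big(\frac{T_m(D/2)}{mD/2}\Big)^2 .$$
This is a polynomial in $D^2$. At $D=2\sin\vartheta$ it equals $1-(\sin m\vartheta/(m\sin\vartheta))^2$, so it is comparable to $\min(D^2/w_q^2,1)$ on $[0,2]$. The polynomial
$$N_q(t)=\sum_{j\le t}\kappa_q(x_{j-1}-z)\,\omega_q(D_j)$$
has degree $O(i/w_q)$. Over any time interval, the increments satisfy
$$cV_{w_q}\le N_q\le C(V_{2w_q}+Q),\qquad N_q\le CQ/w_q^2.\tag{3}$$

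For a small constant $c_0$, define
$$d_0=\lceil\rho^5\rceil,\qquad g_0=c_0/\rho,\qquad b_0=\rho,$$
$$d_{q+1}=\lceil\rho\lambda^3\rceil d_q,\qquad g_{q+1}=c_0\lambda d_q,\qquad b_{q+1}=\lambda d_q,\qquad A_q=\rho\lambda d_q .$$
Let $\psi_q$ be a $(g_q,A_q+1,b_q)$-cutoff. Its degree is $O(\rho^2\sqrt{\lambda d_0})$ for $q=0$, and $O(d_q/\sqrt\lambda)$ otherwise. So it is at most $d_q$ for large $i$. Define
$$\tau_r(s,t)=\prod_{q=0}^K\psi_q\big(N_q(t)-N_q(s)\big),$$
$$\Phi(s,t)=\sum_{s\le t_0<\dots<t_R<t}\ \prod_{r=0}^Rp_r(x_{t_r})(x_{t_r+1}-x_{t_r})\prod_{r=1}^R\tau_r(t_{r-1},t_r).$$

The factor $\psi_0$ suppresses pieces that have the usual amount of quadratic variation. Each $\psi_{q+1}$ suppresses the growth of the earlier factors outside their ranges. Since $d_q/w_q\le\rho^5i^{O(1)}2^i$, the degree of $\Phi$ is at most $\rho^64^i=o(2^{\gamma i})$.

*Step 2: one piece.* Put $\psi_q^*(y)=\max_{[y,y+1]}|\psi_q|$. For $s\le t$, define $\tau_r^*(s,t)$ by using $\psi_q^*$ in place of $\psi_q$. We claim that, for stopping times $\sigma\le\sigma'$ of the descent,
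$$\mathbb E\big[\beta_{r-1}(x_\sigma)^4\,\beta_r(x_{\sigma'})^4\,\tau_r^*(\sigma,\sigma')^8\bigm|\mathcal F_\sigma\big]\le e^{-c\rho}.\tag{4}$$

Restart the descent at $\sigma$, and write $N_q$ for the increment up to $\sigma'$. Consider the events
$$F_q=\{N_q>A_q,\ N_{q+1}<g_{q+1}\}\quad(q<K),\qquad F_K=\{N_K>A_K\}.$$
By (3) and parts 1 and 5 of Lemma 8, $\mathbb P(F_q)\le Ce^{-c\lambda d_q}$ when $c_0$ is small enough. This is where we need part 5 to lose only the first power of $W/w$.

Let $X=4+4\max_qN_q$, so that $X\le C4^i(1+Q)$. Part 1 of Lemma 8 gives $\|X^{2d_q}\|_{16}\le e^{O(id_q)}$.

Suppose some $N_q$ exceeds $A_q$, and take the largest such $q$. The factors of $\tau_r^*$ with index at most $q$ have product at most $X^{2d_q}$, by Lemma 3. The others are at most one. Unless $F_q$ occurs, the factor with index $q+1$ is at most $e^{-\lambda d_q}$. So in this case
$$\tau_r^*\le\sum_qX^{2d_q}\big(e^{-\lambda d_q}+\mathbf 1_{F_q}\big).$$
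Since $\lambda=i^2$, the right side has $L^8$ norm at most $e^{-\rho}$ for large $i$.

Suppose instead that $N_q\le A_q$ for all $q$. Then $\tau_r^*\le1$, and $\tau_r^*\le e^{-\rho}$ if $N_0\ge g_0$. If both factors $\beta$ equal one, the path starts within $w_0/4$ of $z$ and leaves $[z-w_0,z+w_0]$ by time $\sigma'$. Apply part 4 of Lemma 8 up to the first exit, with $\delta=w_0/2$ and $M=\lceil\rho\rceil$. Outside an event of probability $e^{-c\rho}$, it gives $V_{w_0}\ge c/\rho$, and hence $N_0\ge g_0$. This proves (4).

*Step 3: freezing the factors $\tau_r$.* Let $J,J'$ be time intervals with first points $\sigma\le\sigma'$. Suppose $Q$ increases by at most $e^{-i^2}$ between the first and last points of each. Then on $J\times J'$,
$$\tau_r(s,t)=\tau_r(\sigma,\sigma')+\sum_jc_j\mathbf 1[s\ge s_j]\,\mathbf 1[t\ge t_j'],\qquad\sum_j|c_j|\le2^{O(i)}e^{-i^2}\tau_r^*(\sigma,\sigma').\tag{5}$$

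Indeed, Lemma 3 and Taylor's formula give
$$|\psi_q^{(m)}(y+v)|\le e\,(2d_q^2)^m\psi_q^*(y)\qquad\text{for }|v|\le1/(2d_q^2).$$
By (3), each monotone function $N_q$ varies by at most $C4^ie^{-i^2}$ on $J$ and on $J'$. Express $\tau_r(s,t)-\tau_r(\sigma,\sigma')$ as the sum of its first and mixed differences, and bound these using $m\le2$. This gives (5).

*Step 4: proof of part 1.* Apply (5) with $J=J'=[s,t]$. Here $\tau_r^*(s,s)\le1$ and $\prod_r\tau_r(s,s)=1-o(1)$. By Lemma 9, the term that keeps only these constants is at least
$$(1-o(1))\big((1-e^{-\rho})^{R+1}-o(1)\big)=1-o(1).$$
This uses that the $p_r$ are nonnegative and concentrate on disjoint, increasingly ordered subintervals of $[x_s,x_t]$.

A term that uses nonconstant parts from $m\ge1$ factors cuts the time axis at no more than $2m$ points. There are at most $(R+2)^{2m}$ ways to distribute $t_0,\dots,t_R$ among the resulting intervals. Each gives a product of at most $2m+1$ iterated sums, each bounded by $2$ by Lemma 9. All these terms together contribute at most
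$$\sum_{m\ge1}\big(2^{O(i)}e^{-i^2}\big)^m=o(1).$$

*Step 5: proof of part 2.* Divide the whole descent into stages with parameter $h=e^{-i^2}$. Let $U$ be their number and $\sigma_1<\dots<\sigma_U$ their starting times, and set $\sigma_u=n$ for $u>U$. Fix $u_0\le\dots\le u_R\le U$, and consider the part of $\Phi(s,t)$ in which $t_r\in[\sigma_{u_r},\sigma_{u_r+1})$ for every $r$.

Apply (5) to each $\tau_r$. In each resulting term, cut the stages at the thresholds of the indicators, and separate off the last time of each stage. This produces at most $4R+2$ relevant intervals. There are at most $(4R+2)^{R+1}$ ways to distribute the $t_r$ among them.

Before a stage ends, the path stays within $h$ of its starting value. So Lemma 9 applies there to the functions $p_r/\beta_r(x_{\sigma_{u_r}})$, and bounds their iterated sums by $2$. A separated last time holds at most one $t_r$ and contributes at most $2^{O(i)}\beta_r(x_{\sigma_{u_r}})$. Consequently
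$$\max_{s<t}|\Phi(s,t)|\le2^{O(iR)}\sum_{u_0\le\dots\le u_R}\mathbf 1[U\ge u_R]\prod_{r=0}^R\beta_r(x_{\sigma_{u_r}})\prod_{r=1}^R\tau_r^*(\sigma_{u_{r-1}},\sigma_{u_r}).$$

Since $\prod_{r=0}^R\beta_r\le\prod_{r=1}^R(\beta_{r-1}\beta_r)^{1/2}$, successive conditioning in (4) bounds the $L^8$ norm of the double product by $e^{-c\rho R}$. By part 3 of Lemma 8,
$$\sum_{u_0\le\dots\le u_R}\mathbb P(U\ge u_R)^{1/8}\le(CR/h^2)^{R+1}.$$
Hölder's inequality now bounds the $L^4$ norm of the maximum by $\exp(O(i^2R)-c\rho R)$. This is at most $\exp(-i2^i)$ for large $i$. ∎

### 3.4 The upper bound

**Proof of Theorem 1(b).** Fix a measurable set $A$ and put $\xi_t=\mathbf 1_A(X_t)$.

*Step 1: comparison with a stationary process.* Since $k(n)\to\infty$, the law of every finite pattern of $\xi$ is eventually unchanged by shifts. These eventual laws define a stationary process $(\xi_t^*)_{t\in\mathbb Z}$. We write $\mathbb P^*,\mathbb E^*$ when a quantity is computed from $\xi^*$. Polynomials of degree at most $k(n)$ in the coordinates from time $n$ onward have the same expectation under $\xi$ and $\xi^*$.

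In particular, the averages of $\xi$ are Cauchy in $L^2$, because those of $\xi^*$ are. For either process, call their limit $a_\infty$. The equality of expectations extends to polynomials that also involve $a_\infty$, since it is a limit of averages of late coordinates.

Take independent fair bits $\epsilon_0,\epsilon_1,\dots$, and put $o_l=\sum_{j<l}\epsilon_j2^j$. The intervals $I_l=[-o_l,2^l-o_l)$ are the blocks containing zero in a random dyadic grid. From now on we index by level, writing $a_l=a(I_l)$ and $D_l=D(I_l)$. These involve only positive times.

For every $H$, the sequence $(\xi^*_{t-o_H})_t$ is independent of the bits, and $I_H,\dots,I_1$ translate to a descent in it. So Lemma 8 and Proposition 10 apply under $\mathbb P^*$. Letting $H\to\infty$ extends parts 1 and 4 of Lemma 8 to all levels, with $Q=\sum_{l\ge1}D_l^2$. Birkhoff's theorem gives $a_l\to a_\infty$ almost surely under $\mathbb P^*$.

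Put $l_i=2^{2^{2^i}}$, and let $\mathcal A_i$ be the event that $I_{l_i}^{+1}$ starts after time $2^{l_i/2}$. Its complement has probability $2^{-l_i/2}$, so almost surely $\mathcal A_i$ holds for all large $i$. Since $k(2^{l_i/2})\ge c2^{\gamma i}$, we obtain the following principle.

> **Transfer.** For large $i$, a polynomial of degree $o(2^{\gamma i})$ in $a_\infty$ and $(a_l,D_l^2)_{l\ge l_i}$ has the same integral over $\mathcal A_i$ under $\mathbb P$ and $\mathbb P^*$.

By monotone convergence, this also covers mixed moments of infinite sums of nonnegative polynomials, within the same total degree.

*Step 2: little variation is spent away from the limit.* Write $y_l=a_l-a_\infty$, $S_i=\sup_{l\ge l_i}|y_l|$ and $\delta_i=i^{-2}$. Integration in $\eta$ shows that almost every $\eta\in(0,1/10)$ satisfies
$$\sum_i\mathbb P^*(\eta<S_i\le\eta+2\delta_i)<\infty .$$
Fix such an $\eta$. We prove that, $\mathbb P$-almost surely, for all large $i$,
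$$|y_{l_i}|<3\eta,\qquad\sum_{l\ge l_i}D_l^2\,\mathbf 1[|y_l|\ge3\eta]\le e^{-i^2}.\tag{6}$$

Let $g=ci^{-7}$ and $\Gamma=i^{14}$. By Lemma 8, outside an event of $\mathbb P^*$-probability $e^{-ci^3}$, we have $Q\le\Gamma$ and every movement of more than $\delta_i$ accumulates variation greater than $2g$.

Choose a polynomial $\chi:[-1,1]\to[0,1]$ of degree $i^{O(1)}$ that is at most $g/(2\Gamma)$ for $|y|\le\eta$ and at least $1/2$ for $|y|\ge\eta+\delta_i$. With a $(g,\Gamma,i^3)$-cutoff $\psi$, put
$$T_i=\sum_{l\ge l_i}D_l^2\chi(y_l),\qquad H_i=\psi(T_i).$$
Outside the exceptional event, $S_i\le\eta$ implies $T_i\le g/2$. Also $S_i>\eta+2\delta_i$ implies $T_i\ge g$, because $y_l$ must later return toward zero.

The degree $d$ of $\psi$ is $O(i^{13.5})=o(\Gamma)$, and $|H_i|\le\max(1,(4Q/\Gamma)^d)$. So $H_i$ is bounded in $L^{16}(\mathbb P^*)$. It follows that, under $\mathbb P^*$,
$$\big|H_i-\mathbf 1[S_i\le\eta]\big|\le\mathbf 1[\eta<S_i\le\eta+2\delta_i]+Z_i,\qquad\|Z_i\|_8\le e^{-ci^3}.\tag{7}$$

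Since $S_i\downarrow0$ almost surely under $\mathbb P^*$, (7) gives
$$\sum_i\mathbb E^*\big[(H_i-H_{i+1})^2+H_i^2(1-H_i)^2\big]<\infty,\qquad\mathbb E^*(1-H_i)^2\to0 .$$
These expressions have degree $i^{O(1)}$, so they transfer to $\mathbb P$. The first forces $H_i$ to converge almost surely to $0$ or $1$. The second identifies the limit as $1$.

Now choose $\tilde\chi:[-1,1]\to[0,1]$ of degree $O(i^3)$ that is at most $e^{-i^3}$ for $|y|\le2\eta$ and at least $1/2$ for $|y|\ge3\eta$. Put
$$G_i=\tilde\chi(y_{l_i})+\sum_{l\ge l_i}D_l^2\tilde\chi(y_l).$$
If $S_i\le2\eta$, then $G_i\le e^{-i^3}(1+Q)$. If $S_i>2\eta$ and $i$ is large, then $|H_i|\le Z_i$ and $G_i\le1+Q$. Hence $\mathbb E^*[H_i^2G_i]\le e^{-ci^3}$. By transfer, Borel–Cantelli and $H_i\to1$, we have $G_i\le e^{-i^2}/2$ for all large $i$, almost surely under $\mathbb P$. This proves (6).

*Step 3: excluding the remaining excursions.* Regard the levels from $l_{i+1}$ down to $l_i$ as times $0,1,\dots$, with values $x_t=a_{l_{i+1}-t}$. Let $L=\log_2l_{i+1}=4^{2^i}$.

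Suppose (6) holds for $i$ and $i+1$, and $x_t>a_\infty+7\eta$ at some time in this window. Let $s<t$ be the last earlier time with $x_s\le a_\infty+3\eta$. It exists by (6), and $Q(s,t)\le e^{-i^2}$.

Split $[s,t]$ into at most $2L$ dyadic time intervals. From both ends, delete intervals until reaching one whose increment exceeds $\eta/(2L)$ in absolute value. The remaining interval $[s',t']$ has $x_{s'}\le a_\infty+4\eta$ and $x_{t'}\ge a_\infty+6\eta$. It therefore crosses one of the finitely many intervals $[\alpha,\alpha+\eta]\subseteq[0,1]$ with $\alpha\in\eta\mathbb Z$.

For a dyadic time interval $J$ in the window, write $x(J)$ for the increment across it. With $\Phi_\alpha$ from Proposition 10, define
$$\Theta_i=4\Big(\frac{2L}\eta\Big)^4\sum_\alpha\ \sum_{\min J<\max J'}x(J)^2\,x(J')^2\,\Phi_\alpha(\min J,\max J')^2 .$$
This nonnegative polynomial has degree $o(2^{\gamma i})$. It is at least one whenever an excursion as above occurs.

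Part 2 of Lemma 8, applied at each dyadic length, gives $\|\sum_Jx(J)^2\|_4\le CL$ under $\mathbb P^*$. Hence
$$\mathbb E^*\Theta_i\le C_\eta L^6\exp(-2i2^i),$$
which is summable. By transfer and Borel–Cantelli, $\limsup_la_l\le a_\infty+7\eta$ almost surely under $\mathbb P$. Let $\eta\downarrow0$ along admissible values, and repeat the argument for $1-\xi$. This gives $a_l\to a_\infty$ almost surely.

*Step 4: ordinary averages.* For each fixed $s\ge1$, stationarity gives
$$\sum_l\mathbb E^*\big(\langle I_l^{+s}\rangle-\langle I_l^{+(s+1)}\rangle\big)^2\le\mathbb E^*Q<\infty .$$
The corresponding terms under $\mathbb P$ differ by $O(2^{-l})$, since second moments agree after a fixed time. So $\langle I_l^{+s}\rangle\to a_\infty$ almost surely for every $s\ge1$.

Given $M$ and a large $n$, choose $l$ with $M2^l\le n<2M2^l$. Apart from at most $2^{l+1}$ points, $[1,n]$ is a union of blocks $I_l^{+s}$ with $s\le2M$. Thus
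$$\limsup_n\Big|\frac1n\sum_{t\le n}\xi_t-a_\infty\Big|\le\frac2M,$$
and the averages converge almost surely.

Finally, the $X_t$ are identically distributed, so the limit has expectation $\mathbb P(X_1\in A)$. Condition 1 follows, and Theorem 1 of Hanneke (2022) gives consistency. ∎

**Proof of Corollary 2.** The first assertion is part of Theorem 1(b). For the second, run the construction in (a) with $\max(k,2)$, and take $\xi_t=\mathbf 1[X_t\ne0]$. The bursts make the upper limit of its averages equal to one. Its first two moments are those of a mixing process with mean at most $\sum_i\varepsilon_i=1/2$. So the averages converge in probability to that mean, and their lower limit is at most $1/2$ almost surely. ∎

## 4. Open Problems

Theorem 1 determines the exponent but does not settle the boundary case. The proof of (a) works unchanged whenever $k(n)=o\big((\Lambda(n)/\ln\Lambda(n))^2\big)$.

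**Open Problem 1.** Does stationarity of order $k$ imply Condition 1 whenever $k(n)/\Lambda(n)^2\to\infty$?

Within the remaining range, the convergence of relative frequencies, Condition 1, and the existence of a consistent learner could have different thresholds. It would be interesting to know whether they do.

## References

A. Blanc-Lapierre and A. Tortrat. Sur la loi forte des grands nombres pour les fonctions aléatoires stationnaires du second ordre. *C. R. Acad. Sci. Paris*, 267, 1968.

M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 51, 2023.

A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

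R. C. Bradley and A. R. Pruss. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications*, 119, 2009.

S.-Y. A. Chang, J. M. Wilson and T. H. Wolff. Some weighted norm inequalities concerning the Schrödinger operators. *Commentarii Mathematici Helvetici*, 60, 1985.

K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65, 1957.

N. Etemadi. An elementary proof of the strong law of large numbers. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 55, 1981.

V. F. Gaposhkin. On the strong law of large numbers for second order stationary processes and sequences. *Theory of Probability and its Applications*, 18, 1973.

V. F. Gaposhkin. Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields. *Theory of Probability and its Applications*, 22, 1977.

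A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Full version: arXiv:1806.01838.

L. Györfi, G. Lugosi and G. Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Transactions on Information Theory*, 45, 1999.

S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022. arXiv:2203.06046.
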